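# The Error of Diminishing Smoothing in Empirical AUC Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Biomarkers are often combined by maximizing the empirical area under the receiver operating characteristic curve (AUC). In computation, this step function is replaced by a smoothed version whose bandwidth $\sigma$ is driven to zero. Chen and Huang (2024) showed that the two maximizers differ by $o_p(n^{-1/2})$ when $\sigma=o(n^{-1/2})$. We study the actual size of the difference, assuming a fixed number of biomarkers with all moments finite, smooth conditional densities, and a unique nondegenerate optimal combination. If all biomarkers but one are bounded, the distance from the smoothed maximizer to the farthest empirical maximizer has exact order $\sigma+n^{-2}$ for every $\sigma=O(n^{-2/3})$. For normal mixtures it is $O_p\{\sigma+n^{-2}(\log n)^{1/2}\}$. With no boundedness condition, the smoothed maximizer is itself an empirical AUC maximizer with probability tending to one when $\sigma=o(n^{-2})$.

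*Key words and phrases:* biomarker combination, kernel smoothing, maximum rank correlation, near-maximizers, U-process

## 1. Introduction

A diagnostic score is commonly formed as a linear combination of biomarkers. Choosing the coefficients to maximize the empirical AUC targets diagnostic accuracy without a model for disease risk (Pepe et al., 2006). The result is the maximum rank correlation estimator of Han (1987), whose asymptotic normality is due to Sherman (1993). Since the criterion is a step function, it is usually smoothed first (Ma and Huang, 2007; Lin and Peng, 2013; Zhang et al., 2018). Chen and Huang (2024) proposed shrinking the bandwidth $\sigma$ toward zero. Their Theorem 1 states that the smoothed and unsmoothed maximizers differ by $o_p(n^{-1/2})$ if $\sigma=o(n^{-1/2})$.

Two questions remain. The first is what is gained by shrinking $\sigma$ further. Chen and Huang (2024), like Zhang et al. (2018), compare both estimators with a common linear approximation. Such a comparison is limited by the linearization error of the unsmoothed estimator, which does not depend on $\sigma$. In fixed dimension, Fan et al. (2020) bound this error by $n^{-5/8}$ up to a logarithmic factor. The normal approximation rate of Subbotin (2007), close to $n^{-1/6}$, corresponds to an error close to $n^{-2/3}$.

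The second question is whether smoothing ever returns an exact maximizer. The empirical AUC might have distant peaks of almost equal height, or attain its maximum on a region too thin to survive smoothing.

Near ties have been studied in other settings. Asmussen et al. (1995) analyzed the discretization error of a Brownian maximum. Block et al. (2022) and Ota (2026) controlled near-maximizers of a Gaussian process through its expected supremum. Beier and Vöcking (2006) bounded optimality and feasibility gaps in discrete optimization with random coefficients. The choice among maximizers of the maximum score criterion, a sum over individuals, is considered in arXiv:2612.50438. The empirical AUC is a sum over dependent pairs, and it is not approximately Gaussian at its finest scale.

In this article, we answer both questions for global maximizers in fixed dimension. Our moment and smoothness conditions are stronger than those of Chen and Huang (2024), but require no model for disease risk. We prove that the difference is $O_p(\sigma+\kappa_nn^{-2})$, where $\kappa_n$ bounds the observed values of all biomarkers but one. We show that this order is exact when those biomarkers are bounded and $\sigma=O(n^{-2/3})$. We also prove that $\sigma=o(n^{-2})$ yields an exact maximizer with probability tending to one. To our knowledge, these are the first comparisons of the two estimators below the scale $n^{-2/3}$.

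Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. The Appendix contains the assumptions and proofs.

## 2. Accuracy of the Smoothed Estimator

Let $X_1,\dots,X_{N_1}$ and $X_1',\dots,X_{N_0}'$ be independent random samples of biomarkers in $\mathbb R^d$, $d\ge2$, from diseased and healthy individuals. Put $n=N_1+N_0$ and $N=N_1N_0$, and suppose that $N_1/n\to\rho\in(0,1)$. Cohort studies are covered by conditioning on disease status. The AUC is $A(b)=\Pr(b^TX_1>b^TX_1')$, with maximizer $\beta_0$ on the unit sphere. Define
$$
\widehat A(b)=\frac1N\sum_{i,j}I\{b^T(X_i-X_j')>0\},\qquad
\widetilde A_\sigma(b)=\frac1N\sum_{i,j}K\{b^T(X_i-X_j')/\sigma\},
$$
where $K$ is the distribution function with density $K'(z)=(1-|z|)_+$. The function $K(\cdot/\sigma)$ equals $g_\sigma-f_\sigma$ in Chen and Huang (2024). For a fixed $w>1$, their estimator is
$$
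\widetilde\beta_\sigma=\widetilde\xi_\sigma/\|\widetilde\xi_\sigma\|_2,\qquad
\widetilde\xi_\sigma\in\arg\max_b\ \widetilde A_\sigma(b)-w(\|b\|_2-1)^2 .
$$
Let $\widehat{\mathcal B}$ be the set of all maximizers of $\widehat A$ on the unit sphere.

Fix a $d\times(d-1)$ matrix $\Gamma$ such that $(\beta_0,\Gamma)$ is invertible, and write $U=\beta_0^TX$ and $V=\Gamma^TX$. For example, $V$ may consist of all biomarkers except one that has a nonzero coefficient. Let $\kappa_n\ge1$ be constants that bound the $\ell_1$ norms of all $n$ observed values of $V$ with probability tending to one. If $V$ is bounded, $\kappa_n$ can be taken constant.

### 2.1 Rate of Approximation

We first record what linearization gives. This is a routine extension of known arguments, and we use it to localize the estimators.

**Proposition 1.** *If Assumptions 1–3 in the Appendix hold and $\sigma\to0$, then for every $\epsilon>0$,*
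$$\sup_{\widehat\beta\in\widehat{\mathcal B}}\|\widetilde\beta_\sigma-\widehat\beta\|_2=O_p(\sigma^2+n^{-2/3+\epsilon}).$$

To go below $n^{-2/3}$, we show that near-maximizers lie close together.

**Proposition 2.** *If Assumptions 1–3 hold, then for any sequence $\eta_n\ge0$, the set of unit vectors $b$ with $\widehat A(b)\ge\max\widehat A-\eta_n$ has diameter $O_p(n^2\eta_n^2+\kappa_nn^{-2})$.*

The proof redraws a small fraction of the diseased scores, each within a short interval. The law of the data is unchanged, so the expected maximum is unchanged. A competing peak would allow the maximum to gain from the perturbation, and this limits the probability that one exists. Partial resampling is a device from noise sensitivity (Benjamini et al., 1999), and this step is a relative of the Gaussian inequalities cited above. We apply it at every scale, and combine the scales through a self-bounding inequality that loses no logarithmic factor.

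**Theorem 1.** *If Assumptions 1–3 hold and $\sigma\to0$, then*
$$\sup_{\widehat\beta\in\widehat{\mathcal B}}\|\widetilde\beta_\sigma-\widehat\beta\|_2=O_p(\sigma+\kappa_nn^{-2}).$$

Under Assumption 2 one may always take $\kappa_n=n^\epsilon$, for any $\epsilon>0$. At $\sigma=1/n$, for instance, the bound $o_p(n^{-1/2})$ improves to $O_p(n^{-1})$.

### 2.2 Exact Maximization and Sharpness

**Theorem 2.** *If Assumptions 1–3 hold, there is a constant $C$ such that, for any sequence $\sigma_n\to0$,*
$$\Pr(\widetilde\beta_\sigma\in\widehat{\mathcal B}\text{ for all }0<\sigma\le\sigma_n)\ge1-Cn^2\sigma_n-o(1).$$

Thus $O(\log n)$ geometric reductions of the bandwidth reach an exact maximizer with probability tending to one, provided that the last smoothed problem is solved globally.

Write $Y_n\asymp_pa_n$ if both $Y_n/a_n$ and $a_n/Y_n$ are $O_p(1)$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $V$ is bounded, and $\sigma=O(n^{-2/3})$. Then*
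$$\sup_{\widehat\beta\in\widehat{\mathcal B}}\|\widetilde\beta_\sigma-\widehat\beta\|_2\asymp_p\sigma+n^{-2}.$$
*If also $n^2\sigma\to\infty$, then $\inf_{\widehat\beta\in\widehat{\mathcal B}}\|\widetilde\beta_\sigma-\widehat\beta\|_2\asymp_p\sigma$, and hence $\Pr(\widetilde\beta_\sigma\in\widehat{\mathcal B})\to0$.*

In this setting the error is of first order in $\sigma$, although the kernel is symmetric. Neither the rate in Theorem 1 nor the threshold $n^{-2}$ in Theorem 2 can be improved.

## 3. Examples

Suppose that each group follows a finite mixture of nonsingular normal distributions, as in the simulations of Chen and Huang (2024). Given $V=v$, the score $U$ is a normal mixture with fixed variances and means affine in $v$. Hence Assumption 2 holds, and we may take $\kappa_n=C(\log n)^{1/2}$. Assumptions 1 and 3 ask that the optimum be unique and nondegenerate. They hold in Scenario I of that article, where $A(b)$ is the standard normal distribution function evaluated at $b^T\mu/(\sqrt2\|b\|_2)$, with $\mu$ the diseased mean.

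For Theorem 3, let $X=(U,V)$ with $U$ and $V$ independent. Let $V$ have the same compactly supported density in both groups. Let $U$ be $N(1,1)$ for the diseased and $N(0,1)$ for the healthy. The symmetry of $V_1-V_1'$ shows that all three assumptions hold, with $\beta_0$ the first coordinate vector.

## 4. Discussion

Under our conditions, shrinking the bandwidth keeps improving the approximation long after first-order equivalence is reached, and eventually makes it exact.

The results concern global maximizers, as does the theorem of Chen and Huang (2024). They do not show that the concave-convex procedure finds one. For unbounded $V$, we have not proved a lower bound or shown that the factor $\kappa_n$ is needed. We also make no sharpness claim when $n^{2/3}\sigma\to\infty$.

## Appendix

## A. Technical Proof

Let $k=d-1$, $b(\theta)=\beta_0+\Gamma\theta$ and $V_{ij}=V_i-V_j'$. We write $|\cdot|$ for the maximum norm of a parameter and for the $\ell_1$ norm of a value of $V$.

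**Assumption 1.** *For every unit vector $b\ne\beta_0$, $\Pr(b^TX_1\ge b^TX_1')<A(\beta_0)$.*

**Assumption 2.** *The biomarkers satisfy:*

1. *In both groups, $X$ has finite moments of all orders.*
2. *Given $V=v$, $U$ has density $f_1(u\mid v)$ among the diseased and $f_0(u\mid v)$ among the healthy. These densities and their first two derivatives in $u$ are continuous in $u$ and uniformly bounded.*
3. *$f_1>0$, and $|\partial_u\log f_1(u\mid v)|\le C(1+|u|+|v|)^C$ for some $C$.*

**Assumption 3.** *The Hessian of $\theta\mapsto A\{b(\theta)\}$ at $0$ is negative definite.*

Throughout, $n$ is large, and $C,c$ are positive constants that do not depend on $n$, scales or locations. Random points are selected measurably.

We use two inequalities for $Y=\|\sum_jY_j\|$, where the $Y_j$ are independent centered elements of a separable Hilbert space.

- Rosenthal's inequality (see Pinelis, 1994): for $q\ge2$, $EY^q\le C_q\{(\sum E\|Y_j\|^2)^{q/2}+\sum E\|Y_j\|^q\}$.
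- Talagrand's inequality (Klein and Rio, 2005): if $\|Y_j\|\le B$ and $s^2=\sup_{\|e\|\le1}\sum E\langle e,Y_j\rangle^2$, then $|Y-EY|\le C\{\sqrt{(s^2+B\,EY)x}+Bx\}$ with probability at least $1-2e^{-x}$.

### A.1 Proof of Proposition 1

Since $0\le\widetilde A_\sigma\le1$, we have $|\|\widetilde\xi_\sigma\|_2-1|\le w^{-1/2}<1$. By the Glivenko–Cantelli theorem for half-spaces, applied to each sample, $N^{-1}\sum I\{b^T(X_i-X_j')>z\}$ converges uniformly in $(b,z)$. The function $\Pr\{b^T(X_1-X_1')\ge z\}$ is upper semicontinuous, and is continuous in $z$ at $b=\beta_0$. Assumption 1 therefore gives consistency of $\widetilde\beta_\sigma$, uniformly over $\sigma\le\sigma_n\to0$. It also gives consistency of all $o(1)$-near-maximizers of $\widehat A$.

The map $\theta\mapsto b(\theta)/\|b(\theta)\|_2$ is a local diffeomorphism onto the sphere, so we may work with $\theta$. Let $\widetilde\theta$ correspond to $\widetilde\beta_\sigma$, and put
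$$
\widehat A(\theta,z)=\frac1N\sum_{i,j}I(U_i-U_j'+\theta^TV_{ij}>z),\qquad F(\theta,s)=\int\widehat A(\theta,sz)K'(z)\,dz .
$$
Then $\widetilde A_\sigma\{\alpha b(\theta)\}=F(\theta,\sigma/\alpha)$ for $\alpha>0$. Write $\widehat A=\Pi+D$, where $\Pi$ is the Hoeffding projection, including the mean, and $D$ is the degenerate part. By Assumption 2, the derivatives of $\Pi$ up to order three are bounded by a constant with probability tending to one.

**Lemma 1.** *For each $\epsilon>0$, with probability tending to one,*
$$N|D(\pi)-D(\pi')|\le n^\epsilon\{(N|\pi-\pi'|)^{1/2}+1\}\quad\text{for all }\pi,\pi'\in[-1,1]^{k+1}.\tag{A.1}$$

*Proof.* Let $\pi=(\theta,z)$ and $\delta=|\pi-\pi'|$. The two indicators for a pair differ only if $|U_i-U_j'+\theta^TV_{ij}-z|\le\delta(1+|V_{ij}|)$. Given either individual, with value $V$, this event has probability at most $C\delta(1+|V|)$. Rosenthal's inequality, applied in $i$ and then in $j$, bounds the $q$th moment of the left side of (A.1) by
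$$C_q\{(N\delta)^{q/2}+n(n\delta)^{q/2}+N\delta\}\le C_q(N\delta+1)^{q/2}.$$
A union bound with large $q$ proves the claim on a grid of mesh $1/N$.

Between a point and the nearest grid point, $N\Pi$ changes by $O_p(1)$ uniformly. The change in $N\widehat A$ is at most the number of pairs in the above event, taken at the grid point with $\delta=1/N$. That count has bounded moments of all orders by the same decomposition. Another union bound completes the proof. □

With probability tending to one, $\Pi(\cdot,0)$ is strongly concave on a fixed neighborhood of $0$. Its maximizer there satisfies $\bar\theta=O_p(n^{-1/2})$. The point $\widetilde\theta$ maximizes $F\{\theta,s(\theta)\}$, where $s(\theta)=\sigma\|b(\theta)\|_2/\|\widetilde\xi_\sigma\|_2$. Since $K'$ is even, the gradient of $\int\Pi\{\theta,s(\theta)z\}K'(z)dz$ differs from that of $\Pi(\theta,0)$ by at most $C\sigma^2$. Hence $\delta=|\widetilde\theta-\bar\theta|$ satisfies
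$$c\delta^2\le C\sigma^2\delta+Cn^\epsilon(n^{-1}\delta^{1/2}+n^{-2}).$$
For an $\eta$-near-maximizer of $\widehat A$, the same inequality holds with $\sigma=0$ and with $\eta$ added on the right. This proves the proposition. It also shows that
$$\text{all }n^{-1}\text{-near-maximizers, and }\widetilde\theta\text{ if }\sigma\le n^{-1/4},\text{ are uniformly }O_p(n^{-1/2}).\tag{A.2}$$
□

### A.2 Proof of Proposition 2

**Rescaling.** By Assumption 3, $e^TV_{11}$ is not almost surely zero for any $e\ne0$. After multiplying $\Gamma$ by a small constant, compactness therefore gives
$$\inf_{|e|=1}E\big\{f_1(0\mid V_1)\,|e^TV_{11}|\,I(|V_1|\vee|V_1'|\le1/16,\ |U_1'|\le C)\big\}>0.\tag{A.3}$$
We may assume that $\kappa=\kappa_n\le n^{0.01}$.

Fix a sequence $0<h\le n^{1.35}$. We take $h=1$ for Proposition 2 and $h=N\sigma$ later. A *scale* is a number $2^lh$ with $l\in\mathbb Z$. Let $r_0$ be the scale in $[C_0\kappa,2C_0\kappa)$, where $C_0$ is a large constant. Let $\bar r$ be the scale in $[n^{1.51},2n^{1.51})$, and let $\mathcal R$ be the set of scales from $r_0$ to $\bar r$.

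We use the parameter $t=N\theta$ on $\mathcal T=\{|t|\le\bar r/2\}$, with grid $\mathcal G=\mathcal T\cap\kappa^{-1}\mathbb Z^k$. Rounding to $\mathcal G$ moves a point by at most $1/\kappa$. Put
$$Q_j(t)=NU_j'+t^TV_j',\qquad Z_{ij}(t)=NU_i+t^TV_i-Q_j(t).$$

**Coarsening.** Let the $\omega_i$ be independent and uniform on $[0,\bar r)$, and independent of the data. For a scale $r\le\bar r$, the *$r$-cell* of individual $i$ is the interval $\omega_i+r[l,l+1)$, $l\in\mathbb Z$, that contains $NU_i$. Let $\mathcal F_r$ be generated by all the $\omega_i$, $V_i$ and $r$-cells, and let $\mathcal F_{2\bar r}$ be trivial. Then $\mathcal F_{2r}\subset\mathcal F_r$, and the $U_i$ are independent given $\mathcal F_r$. In conditional expectations given $\mathcal F_r$, the healthy sample is always held fixed.

Let $\chi_i$ indicate that $|V_i|\le\kappa$ and that $|\partial_u\log f_1(u\mid V_i)|\le n^{0.01}$ whenever $Nu$ is in the $\bar r$-cell. It is $\mathcal F_{\bar r}$-measurable. If $\chi_i=1$, the conditional density of $NU_i$ on its $r$-cell
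$$\text{equals }r^{-1}\{1+O(n^{0.01}r/N)\}\text{ and has total variation at most }C/r.\tag{A.4}$$
Let $\mathcal E$ be the event that, for all $i$, $|V_i|\le\kappa$ and the derivative bound holds on $[U_i-1,U_i+1]$. It depends only on the data, has probability tending to one, and implies that all $\chi_i=1$. Define
$$S(t)=\sum_{i,j}\chi_i\big[I\{Z_{ij}(t)>0\}-I\{Z_{ij}(0)>0\}\big],\qquad W_r(t)=S(t)-E\{S(t)\mid\mathcal F_r\}.$$

**Local sums.** Consider $\Phi=\sum_{i,j}\phi(a_i,X_j')$ with $a_i=(U_i,V_i,\omega_i)$. Let $a_i^*$ be $a_i$ with $U_i$ redrawn from its law given $\mathcal F_r$, and put $\zeta_{ij}=\phi(a_i,X_j')-\phi(a_i^*,X_j')$. Call $\Phi$ *local* at scale $r$ and sites $y,y'\in\mathcal G$ if:

(a) $|\zeta_{ij}|\le C\chi_iI\{|Z_{ij}(y)|\wedge|Z_{ij}(y')|\le Cr\}$.

(b) $|E(\zeta_{ij}\mid a_i,a_i^*)|\le Cn^{-0.48}r/N$.

(c) As a function of $X_j'$, $\zeta_{ij}$ is a mixture of functions $\psi\{Q_j(t)\}m(V_j')$ with $t\in\mathcal T$. Here $\psi$ has total variation at most $C$ and vanishes outside an interval of length $Cr$. The weight $m$ is $1$ or, if $V$ is bounded, a monomial of degree at most two.

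The sum $S(y)-S(y')$ is local at every $r\in\mathcal R$. Properties (a) and (c) are immediate. For (b), the Lipschitz continuity of $f_0$ gives the bound $C(r/N)\kappa\bar r/N$.

Let $\ell_r=1$ for $r\le n^{1/2}$, and $\ell_r=\log n$ otherwise.

**Lemma 2.** *Given polynomially many local sums with scales in $\mathcal R$, the healthy sample has the following properties with probability tending to one.*

*(i) All $|V_j'|\le\kappa$. For $t\in\mathcal T$ and $1\le r\le\bar r$, an interval of length $O(r)$ contains at most $C\ell_r(1+r/n)$ of the $Q_j(t)$.*

*(ii) For each sum and all $a_i,a_i^*$, $\ |\sum_j\zeta_{ij}|\le C\ell_r(1+r/n)^{1/2}\le Cr^{1/5}$.*

*(iii) For each sum,*
$$\big|\{E\operatorname{Var}(\Phi\mid\mathcal F_r)\}^{1/2}-(NE\zeta_{11}^2/2)^{1/2}\big|\le Cr^{1/2}n^{-1/5}\le Cr^{3/8}.$$
*Here the first expectation holds the healthy sample fixed, and the second is unconditional.*

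*Proof.* Each $Q_j(y)$ has density at most $C/N$. The probability that some $J+1$ of them lie in an interval of length $O(n^{1/2})$ is thus $O(n^{1-J/2})$. For a large constant $J$, this survives a union bound over $y\in\mathcal G$.

For longer intervals, apply Bernstein's inequality to intervals whose endpoints are quantiles of $Q_1(y)$ at multiples of $1/n$, and bracket the others. This shows that $\sum_jI\{Q_j(y)\in\mathcal I\}m(V_j')$ is within $C\log n\,(1+r/n)^{1/2}$ of its mean, uniformly over $y$ and intervals $\mathcal I$ of length $O(r)$. Rounding $t$ moves each $Q_j$ by at most one, so both conclusions extend to $\mathcal T$. This proves (i).

For $r\le n^{1/2}$, (ii) follows from (a) and (i). For larger $r$, integrate by parts in (c), and use (b) to bound the mean by $Crn^{-1.48}\le C(r/n)^{1/2}$.

For (iii), note that $E\operatorname{Var}(\Phi\mid\mathcal F_r)=\frac12N_1\|\sum_j\zeta_{1j}\|^2$, with the $L^2$ norm taken over $(a_1,a_1^*)$. Center each $\zeta_{1j}$ over $X_j'$, and let $Y$ be the norm of the centered sum. By (b), centering changes $N_1^{1/2}$ times the norm by at most $Crn^{-0.98}$. The same bound applies to the difference between $(N_1EY^2)^{1/2}$ and $(NE\zeta_{11}^2)^{1/2}$.

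The event in (a) has probability at most $Cr/N$ given either individual. By the Cauchy–Schwarz inequality, Talagrand's inequality therefore applies with
$$B^2=Cr/N,\qquad s^2\le Cn(r/N)^2,\qquad EY\le n^{1/2}B.$$
Here $N_1(s^2+B\,EY+B^2)\le Crn^{-0.49}$. Take $x=C\log n$ to bound $Y-EY$, and integrate the tail to bound $\operatorname{Var}Y$. This proves (iii). □

From now on we condition on such a healthy sample. All bounds are uniform over these samples. By (i), the bound (ii) for $S(t)-S(t')$ also holds off the grid.

**Regular points.** Let $\nu_r(y)=\sum_{i,j}\chi_iI\{|Z_{ij}(y)|\le3r\}$. For $x\in\mathcal G$ and $R\in\mathcal R$, let $\mathcal H_R(x)$ consist of
$$\nu_1(y),\qquad r^{-1}\nu_r(y),\qquad r^{-1}\operatorname{Var}(\Phi\mid\mathcal F_r)\ \text{ for }\Phi=S(y)-S(y').$$
Here $r\in\mathcal R$, $r\le R$, and each of $y,y'\in\mathcal G$ is either $0$ or within $4R$ of $x$. Section A.5 adds two more local sums for each $(r,y,y')$, which does not affect the arguments below. These families increase with $R$ and have at most $CR^{4k+1}$ members.

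Call $x$ *$R$-regular* if $|E(G\mid\mathcal F_R)-EG|\le R^{-1/4}$ for all $G\in\mathcal H_R(x)$. By convention, every $x$ is $2\bar r$-regular. Fix $q=32k$.

**Lemma 3.** *Let $R\in\mathcal R$.*

*(i) If $x$ is $2R$-regular, then $\Pr(x\text{ is not }R\text{-regular}\mid\mathcal F_{2R})\le C\exp(-cR^{1/10})$.*

*(ii) If $x$ is $R$-regular, then $E\{\sup_{|t-x|\le3R}|W_R(t)|^q\mid\mathcal F_R\}\le CR^{q/2}$.*

*(iii) If $x$ is $R$-regular, $|t'-x|\le1$ and $R/2<|t-t'|\le R$, then $\operatorname{Var}\{S(t)-S(t')\mid\mathcal F_R\}\ge cR$.*

*Proof.* (i) Each $G$ is a sum $\sum_ig(a_i)$ with $g\ge0$. By the bound on $f_1$ and Lemma 2(iii), $EG\le C$. For a variance statistic, (a), (A.4) and Lemma 2 give
$$E\{g(a_i)\mid\mathcal F_R\}\le\frac{C\ell_r^2(1+r/n)}r\min\Big\{1,\frac{r\ell_R(1+R/n)}R\Big\}\le C\ell_R^3\Big(\frac1R+\frac1n\Big)\le CR^{-3/5}.$$
For a count, (A.4) and Lemma 2(i) give the same final bound. Given $\mathcal F_{2R}$, these terms are independent with total mean at most $C$. By Bernstein's inequality, their sum deviates from that mean by $(1-2^{-1/4})R^{-1/4}$ with probability at most $2\exp(-cR^{1/10})$. Now sum over $G$.

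For (ii) and (iii), we first evaluate $v(y,y')=\operatorname{Var}\{S(y)-S(y')\mid\mathcal F_R\}$. Given $V_1$ and $X_1'$, the difference of the two indicators is $\pm I(NU_1\in\mathcal I)$, for an interval $\mathcal I$ of length $|(y-y')^TV_{11}|$. Thus $E\zeta_{11}^2/2=E\{\chi_1\pi(1-\pi)\}$, where $\pi$ is the conditional probability of $\mathcal I$ given the cell. Together with (a), this gives $NE\zeta_{11}^2\le C(|y-y'|\wedge R)$.

Suppose that $R/4\le|y-y'|\le2R$. On the event in (A.3), $\mathcal I$ has length at most $R/4$, so $\pi\le1/2$. Moreover, $\mathcal I/N$ lies in a bounded set on which $\chi_1=1$ and $f_1(\cdot\mid V_1)\ge cf_1(0\mid V_1)$. Hence $NE\zeta_{11}^2\ge cR$. At an $R$-regular $x$, Lemma 2(iii) now yields, for $C_0$ large and the sites in $\mathcal H_R(x)$,
$$v(y,y')\le C(|y-y'|\wedge R)+CR^{3/4},\qquad v(y,y')\ge cR\ \text{ if }R/4\le|y-y'|\le2R.\tag{A.5}$$

(ii) All norms here are conditional on $\mathcal F_R$. Since $W_R(0)=0$, Rosenthal's inequality gives
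$$\|W_R(y)\|_q\le CR^{1/2},\qquad\|W_R(y)-W_R(y')\|_q\le C(|y-y'|^{1/2}+R^{3/8}).$$
There are at most $CR^{2k}$ grid points within $4R$ of $x$. Chaining through nets of mesh $2^{-l}R$ bounds the $L^q$ norm of the maximum over them by
$$C\sum_{1\le2^l\le CR^2}2^{lk/q}(2^{-l/2}R^{1/2}+R^{3/8})\le CR^{1/2}.$$
If $t$ rounds to $y$, then $|S(t)-S(y)|\le\nu_1(y)$. This count is a sum over $i$ of bounded independent terms, with conditional mean at most $C$. So $\|\nu_1(y)\|_q\le C$, and rounding contributes at most $CR^{2k/q}$.

(iii) By the same properties of $\nu_1$, rounding $t$ and $t'$ changes the conditional standard deviation by at most $C$. Apply (A.5), enlarging $C_0$ if necessary. □

**The maximizer.** Let $T$ maximize $S$ on $\mathcal T$, chosen by a rule that depends only on $S$, and let $x^*$ be its rounding. Let $T_r$ be an $\mathcal F_r$-measurable maximizer of $E(S\mid\mathcal F_r)$. Let $\varrho$ be the least element of $\mathcal R\cup\{2\bar r\}$ such that $x^*$ is regular at every scale from $\varrho$ to $2\bar r$. Put
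$$\mathcal L(a)=\{t\in\mathcal T:S(t)\ge S(T)-a\},\qquad\Omega_r=\sup_{|t-T|\le r}|W_r(t)|.$$

**Lemma 4.** *For every scale $r\le\bar r$, $E\Omega_r\le C(r\vee r_0)^{1/2}$. For $r\in\mathcal R$ and real $R\ge r_0$, $L\ge1$, $a\ge0$,*
$$\Pr(\varrho>R)\le CR^{-4},\qquad\Pr(|T-T_r|>Lr)\le CL^{-1/4},$$
$$\Pr\Big(\sup_{t\in\mathcal L(a)}|t-T|>R\Big)\le C(aR^{-1/2}+R^{-3/10}).$$

*Proof.* Let $\lambda=1+\max_{r\in\mathcal R}r^{-1/2}E\Omega_r$, which is finite. We prove the probability bounds with an extra factor $\lambda$, and then show that $\lambda\le C$.

*Step 1: near ties.* Fix $r\in\mathcal R$. Independently for each $i$, with probability $p$, redraw $U_i$ from its law given $\mathcal F_r$. The resulting criterion $S^p$ has the law of $S$. Given all the $a_i$, its mean is $S-pW_r$. Hence
$$E\{\max S^p-S^p(T)\}=pEW_r(T)\le p\lambda r^{1/2}.\tag{A.6}$$

Let $a\ge r^{1/5}$. Let $\mathcal D$ be the event that $x^*$ is $r$-regular and some $t\in\mathcal L(a)$ has $r/2<|t-T|\le r$. On $\mathcal D$, select such a $t$ and put $\Delta=S^p(t)-S^p(T)$.

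Given all the $a_i$, $\Delta$ is a sum of independent terms with ranges at most $Cr^{1/5}$. Its mean is at least $-a-2p\Omega_r$, and its variance is at least $cpr$ by Lemma 3(iii). If $pr\ge r^{2/5}$, its fourth central moment is at most $C$ times the squared variance. By Hölder's inequality, the positive part of the centered sum then has mean at least $c_1(pr)^{1/2}$, where we may take $c_1\le1$. Since $\max S^p-S^p(T)\ge\Delta_+$ on $\mathcal D$, (A.6) gives
$$\Pr(\mathcal D)\{c_1(pr)^{1/2}-a\}\le3p\lambda r^{1/2}.$$
Choosing $p=4a^2/(c_1^2r)$ yields $\Pr(\mathcal D)\le C\lambda ar^{-1/2}$. This bound is trivial if that $p$ exceeds one. For general $a$, replace $a$ by $a\vee r^{1/5}$. Summing over scales $r>R$,
$$\Pr\Big(\varrho\le R,\ \sup_{t\in\mathcal L(a)}|t-T|>R\Big)\le C\lambda(aR^{-1/2}+R^{-3/10}).\tag{A.7}$$

*Step 2: predicting $T$.* The definition of $T_r$ gives $E\{S(T)-S(T_r)\}\le EW_r(T)\le\lambda r^{1/2}$. Markov's inequality and (A.7), with $a=L^{1/4}r^{1/2}$ and $R=Lr$, show that
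$$\Pr(\varrho\le Lr,\ |T-T_r|>Lr)\le C\lambda L^{-1/4}.\tag{A.8}$$

*Step 3: regularity at $T$.* Lemma 3(i) and a union bound over $\mathcal G$ give $\Pr(\varrho=2\bar r)\le C\exp(-n^c)$. Suppose that $\varrho=2r$ with $r\in\mathcal R$ and $r<\bar r$. Then $x^*$ is $2r$-regular but not $r$-regular. By (A.8), we may assume that $|T-T_{2r}|\le2r^{17}$, at a cost of $C\lambda r^{-4}$ in probability. This leaves at most $Cr^{18k}$ candidates for $x^*$, all determined by $\mathcal F_{2r}$. Apply Lemma 3(i) to each and sum over scales to obtain
$$\Pr(\varrho>R)\le C\lambda R^{-4}.\tag{A.9}$$

*Step 4: bounding $\lambda$.* Fix a scale $r\le\bar r$ and put $r^+=r\vee r_0$. For $R\in\mathcal R$ with $R\ge r^+$, and $L=1,2,4,\dots$, let $\mathcal D_{R,L}$ be the event that $\varrho\vee r^+=R$ and $L$ is the least such number with $|T-T_R|\le LR$. By (A.8) and (A.9),
$$\Pr(\mathcal D_{R,L})\le C\lambda\min\{L^{-1/4},(r^+/R)^4\}\le C\lambda L^{-1/8}(r^+/R)^2.$$

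Cover the points within $LR+1$ of $T_R$ by $CL^k$ cubes of side $R$. From each cube that contains an $R$-regular point, select one in an $\mathcal F_R$-measurable way. On $\mathcal D_{R,L}$, the set $\{|t-T|\le r\}$ lies within $3R$ of a selected point.

Since $W_r=W_R-E(W_R\mid\mathcal F_r)$, Lemma 3(ii) and Jensen's inequality give $\|\Omega_rI(\mathcal D_{R,L})\|_q\le CL^{1/32}R^{1/2}$. The event $\varrho=2\bar r$ contributes $o(1)$ to $E\Omega_r$, because $\Omega_r\le2N$. By the Cauchy–Schwarz inequality,
$$E\Omega_r\le o(1)+C\lambda^{1/2}\sum_{R,L}L^{1/32-1/16}R^{1/2}\frac{r^+}R\le C(\lambda r^+)^{1/2}.$$
Thus $\lambda\le1+C\lambda^{1/2}$, so $\lambda\le C$. The remaining assertions follow from (A.7)–(A.9). □

Proposition 2 is trivial when $\eta_n>1/n$. Otherwise, by (A.2), the set in question corresponds to $\mathcal L(N\eta_n)$ with probability tending to one. By Lemma 4, this set has diameter $O_p(N^2\eta_n^2+\kappa)$. Dividing by $N$ completes the proof. □

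### A.3 Proof of Theorem 1

By Proposition 1, we may assume that $\sigma\le n^{-0.65}$. Put $h=N\sigma$, $\widetilde t=N\widetilde\theta$ and $\widetilde S(t)=N\{F(t/N,\sigma)-F(0,\sigma)\}$. By (A.2), $|\widetilde t|=o_p(\bar r)$.

We first remove the penalty by showing that
$$\widetilde S(\widetilde t)\ge\max_{\mathcal T}\widetilde S-\tau,\qquad0\le\tau=o_p(h^{1/2}+1).\tag{A.10}$$
Differentiation gives $s\,\partial_sF(\theta,s)=-\int_{-1}^1\widehat A(\theta,sz)(1-2|z|)dz$. The weight is even and integrates to zero. By (A.1), for $|\theta|\le1$ and $c\sigma\le s\le C\sigma$, this derivative is bounded in absolute value by some
$$\mu=O_p\{\sigma^2+n^{0.01}(h^{1/2}+1)/N\}.$$
Comparing $\widetilde\xi_\sigma$ with $\widetilde\beta_\sigma$ gives $w(\|\widetilde\xi_\sigma\|_2-1)^2\le C\mu\,|\|\widetilde\xi_\sigma\|_2-1|$, so $|\|\widetilde\xi_\sigma\|_2-1|\le C\mu$. Now compare $\widetilde\xi_\sigma$ with the unit vector along $b(t/N)$, for $t\in\mathcal T$. Both effective bandwidths are $\sigma\{1+O_p(n^{-0.49})\}$, uniformly in $t$. So we can take $\tau=O_p(N\mu n^{-0.49})$, which proves (A.10).

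Let $S^*$ be the criterion obtained by redrawing every $U_i$ given $\mathcal F_h$. Condition on the data, but not on the $\omega_i$. If the redrawn values were uniform on their cells, each displacement of $NU_i$ would be the difference of two independent uniform variables on $[0,h]$. It would then have distribution function $K(\cdot/h)$. By (A.4) and Lemma 2(ii), on $\mathcal E$,
$$\sup_{t\in\mathcal T}|E\{S^*(t)\mid\text{data}\}-\widetilde S(t)|\le Cn^{1.01}(h/N)(h\vee r_0)^{1/5}\le C(h\vee r_0)^{1/2}.$$

Let $H(t)=E\{\max S^*-S^*(t)\mid\text{data}\}$. On $\mathcal E$, $T$ depends only on the data. So (A.6) with $p=1$, whose identity holds at every scale, and Lemma 4 give
$$E\{I(\mathcal E)H(T)\}\le EW_h(T)\le C(h\vee r_0)^{1/2}.$$
By (A.10) and the last two displays, $H(T)$ and $H(\widetilde t)$ are both $O_p\{(h\vee r_0)^{1/2}\}$. By Markov's inequality, $T$ and $\widetilde t$ are near-maximizers of $S^*$ with tolerance of that order.

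Since $S^*$ has the law of $S$, Lemma 4 gives $|\widetilde t-T|=O_p(h\vee r_0)$. Every other maximizer of $S$ is within $O_p(r_0)$ of $T$, again by Lemma 4. Dividing by $N$ completes the proof. □

### A.4 Proof of Theorem 2

The argument is an isolation argument in the spirit of Beier and Vöcking (2006), using one common shift of the diseased scores.

Let $\Theta\subset[-1,1]^k$ be a closed neighborhood of $0$ on which $\|b(\theta)\|_2\le2$. The function $M(z)=\max_{\theta\in\Theta}N\widehat A(\theta,z)$ is nonincreasing and integer valued. Put $\delta=n^{-3/2}$. For $0<s\le\delta$,
$$\int_{-\delta}^\delta I\{M(z-s)\ne M(z+s)\}\,dz\le2s\{M(-2\delta)-M(2\delta)\}.$$
By (A.1) and the bound on $\partial_z\Pi$, the right side is at most $CsN\delta$ with probability tending to one. Hence the average of $\Pr\{M(z-s)\ne M(z+s)\}$ over $|z|\le\delta$ is at most $CNs+o(1)$.

The function $M(z+\cdot)$ is $M$ computed after replacing each $U_i$ by $U_i-z$. This replacement changes the law of the sample by at most $N_1\delta E|\partial_u\log f_1|=o(1)$ in total variation. Therefore
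$$\Pr\{M(-s)\ne M(s)\}\le CNs+o(1).\tag{A.11}$$

Take $s=2\sigma_n/(1-w^{-1/2})$. We may assume that $s\le\delta$, since the theorem is otherwise trivial. Suppose that $M(-s)=M(s)$, and that $\widehat{\mathcal B}$ and all $\widetilde\beta_\sigma$ with $\sigma\le\sigma_n$ correspond to points of $\Theta$. The latter holds with probability tending to one.

Some $\theta\in\Theta$ has $N\widehat A(\theta,s)=M(0)$. The unit vector along $b(\theta)$ thus has penalized objective at least $M(0)/N$ for each $\sigma\le\sigma_n$. Consequently, for some $s'\in(0,s]$,
$$M(0)\le N\widetilde A_\sigma(\widetilde\xi_\sigma)=\int N\widehat A(\widetilde\theta,s'z)K'(z)\,dz.$$
But $N\widehat A(\widetilde\theta,s'z)\le M(-s)=M(0)$ for $|z|\le1$, so equality holds for almost all such $z$. Monotonicity in $z$ gives $N\widehat A(\widetilde\theta,0)=M(0)$, that is, $\widetilde\beta_\sigma\in\widehat{\mathcal B}$. □

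### A.5 Proof of Theorem 3

Take $\kappa$ to be a constant bound on $|V|$. The upper bounds follow from Theorem 1.

If $M(s)=M(0)$, every point of $\Theta$ within $s/(2\kappa)$ of a maximizer of $\widehat A(\cdot,s)$ maximizes $\widehat A(\cdot,0)$ on $\Theta$. By (A.11), $N\operatorname{diam}\widehat{\mathcal B}$ is therefore bounded away from zero in probability. This settles the case of bounded $h=N\sigma$.

By a subsequence argument, it remains to treat $h\to\infty$ with $h=O(N^{2/3})$. By Proposition 2, it suffices to show that $|\widetilde t-T|/h$ is bounded away from zero in probability.

Let $e$ be the first coordinate vector, and put
$$\Psi(t)=\sum_{i,j}\chi_iK'\{Z_{ij}(t)/h\}\,e^TV_{ij}.$$
On $\mathcal E$, $\Psi=h\,e^T\nabla\widetilde S$. Put $\Psi_h=\Psi$, and $\Psi_r=E(\Psi\mid\mathcal F_{r/2})$ for scales $h<r\le2\bar r$. Then
$$\Psi=\sum_{h\le r\le\bar r}(\Psi_r-\Psi_{2r})+\Psi_{2\bar r}.$$

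*Step 1: two more local sums.* The sum $\Psi(y)$ is local at scale $h$, the mean in (b) being $O(h^2/N^2)$. By (A.3), with probability at least $ch/N$ we have $\chi_1=1$, $|e^TV_{11}|\ge c$, and the $h$-cell contains the value of $NU_1$ at which $Z_{11}(y)=0$. The conditional variance of $K'\{Z_{11}(y)/h\}$ is then at least $c$. Thus $NE\zeta_{11}^2\ge ch$.

For $0<|y-y'|\le6h$ and $r\ge h$, let $\Phi_r=r|y-y'|^{-1}\{\Psi_r(y)-\Psi_r(y')\}$. Its $(i,j)$ term is the average, over $t$ in the segment from $y$ to $y'$, of
$$\chi_i\,\frac rh\,E\big[K''\{Z_{ij}(t)/h\}\mid\mathcal F_{r/2}\big]\,(e^TV_{ij})\frac{(y-y')^TV_{ij}}{|y-y'|}.$$
The conditional expectation is omitted when $r=h$. By (A.4), this term itself satisfies (a) and (c). Since $\int K''=0$, its mean over $X_j'$ is $O(rh/N^2)$, which gives (b). So $\Phi_r$ is local at scale $r$. We add the normalized conditional variances of both kinds of sums to the families $\mathcal H_R(x)$.

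*Step 2: continuity of $\Psi$ near $T$.* We claim that
$$\Lambda=\sup_{|t-T|\le h,\ |t'-T|\le h}\frac{|\Psi(t)-\Psi(t')|}{(1+|t-t'|)^{1/2}}=O_p(1).\tag{A.12}$$

Consider cubes of radius $3h$ centered in $h\mathbb Z^k$. Call a cube *$r$-good* if $\operatorname{Var}(\Phi_r\mid\mathcal F_r)\le Cr$ for all its grid points $y,y'$. On such a cube, the increments of $\Psi_r-\Psi_{2r}$ have conditional $L^q$ norm at most $C|y-y'|r^{-1/2}$, by Rosenthal's inequality. Since $q>2k$, dyadic chaining bounds the conditional $L^q$ norm of its Hölder-$\frac12$ seminorm on the grid by $C(h/r)^{1/2}$.

By Lemma 4, outside an event of probability $CL^{-1/4}+o(1)$, we have $\varrho\le h$ and $|T-T_r|\le Lr^2/h$ for all scales $h\le r\le\bar r$. The cube centered nearest to $T$ is then one of at most $C(Lr^2/h^2)^k$ $r$-good cubes determined by $\mathcal F_r$. The sum over $r$ of the largest seminorm among these cubes has mean at most
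$$C\sum_r(Lr^2/h^2)^{1/32}(h/r)^{1/2}\le CL^{1/32}.$$

For the last term of the decomposition, the proof of Lemma 2(ii) shows that $\Phi_{2\bar r}$ is a sum of $N_1$ independent terms bounded by $C(\bar r/n)^{1/2}\log n$. By Hoeffding's inequality, with probability tending to one, all centered grid increments of $\Psi_{2\bar r}$ over distances up to $6h$ are at most
$$|y-y'|\,\bar r^{-1/2}\log^2n\le|y-y'|h^{-1/2}.$$
Their means are $O(|y-y'|h/N)=O(|y-y'|h^{-1/2})$. This holds because $\int K''=0$, $f_1$ is Lipschitz, and $\Pr(\chi_1=0)$ decays faster than every power of $n$. So this term has a bounded seminorm as well.

Finally, when $\varrho\le h$, rounding a point within $h$ of $T$ to $y$ changes $\Psi$ by at most $Ch^{-1}E\{\nu_h(y)\mid\mathcal F_h\}\le C$. This proves (A.12).

*Step 3: $\Psi(T)$ is not small.* Fix $p\in(0,1)$ and resample at scale $h$ as in (A.6). The resulting $(T^p,\Psi^p,\Lambda^p)$ has the law of $(T,\Psi,\Lambda)$. Markov's inequality in (A.6), and Lemma 4 with $a=p^{7/8}h^{1/2}$, give
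$$\Pr(|T^p-T|>p^{3/2}h)\le Cp^{1/8}+o(1).$$
Outside this event, if $\Lambda^p\le p^{-1/8}$, then $|\Psi^p(T^p)-\Psi^p(x^*)|\le2p^{5/8}h^{1/2}$.

Given all the $a_i$, on $\{\varrho\le h\}$, $\Psi^p(x^*)$ is a sum of independent terms with ranges at most $Ch^{1/5}$. Its variance is at least $cph$, by Step 1, Lemma 2(iii) and regularity. The Berry–Esseen theorem gives
$$\Pr\{|\Psi^p(x^*)|\le3p^{5/8}h^{1/2}\}\le Cp^{1/8}+o(1).$$
Combining these facts,
$$\Pr\{|\Psi(T)|\le ph^{1/2}\}\le\Pr(\Lambda>p^{-1/8})+Cp^{1/8}+o(1).$$
By (A.12), $|\Psi(T)|/h^{1/2}$ is bounded away from zero in probability.

*Step 4: conclusion.* Fix $\delta\in(0,1/2)$ and suppose that $|\widetilde t-T|\le\delta h$. Apply (A.10) at $\widetilde t\pm\delta he$, which lie in $\mathcal T$ with probability tending to one. On $\mathcal E$, the mean value theorem gives
$$|\Psi(T)|\le\tau/\delta+\Lambda(1+2\delta h)^{1/2}.$$
Since $\tau=o_p(h^{1/2})$, Steps 2 and 3 imply that
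$$\lim_{\delta\to0}\limsup_{n\to\infty}\Pr(|\widetilde t-T|\le\delta h)=0.$$
□

## References

Asmussen, S., P. Glynn, and J. Pitman (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. *Annals of Applied Probability 5*, 875–896.

Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing 35*, 855–881.

Benjamini, I., G. Kalai, and O. Schramm (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS 90*, 5–43.

Block, A., Y. Dagan, N. Golowich, and A. Rakhlin (2022). Smoothed online learning is as easy as statistical learning. In *Proceedings of the 35th Conference on Learning Theory*.

Chen, Y. and Y. Huang (2024). Maximizing area under the receiver operating characteristic curve for biomarker combination. *Statistica Sinica*, preprint SS-2024-0195, doi:10.5705/ss.202024.0195.

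Fan, Y., F. Han, W. Li, and X.-H. Zhou (2020). On rank estimators in increasing dimensions. *Journal of Econometrics 214*, 379–412.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics 35*, 303–316.

Klein, T. and E. Rio (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability 33*, 1060–1077.

Lin, H. and H. Peng (2013). Smoothed rank correlation of the linear transformation regression model. *Computational Statistics & Data Analysis 57*, 615–630.

Ma, S. and J. Huang (2007). Combining multiple markers for classification using ROC. *Biometrics 63*, 751–757.

*Optimal rates of distributional approximation for maximum score estimators and choice of maximizers.* Preprint, arXiv:2612.50438.

Ota, H. (2026). Sharp bounds for near-maximizers of Gaussian processes. Preprint, arXiv:2611.16233.

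Pepe, M. S., T. Cai, and G. Longton (2006). Combining predictors for classification using the area under the receiver operating characteristic curve. *Biometrics 62*, 221–229.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability 22*, 1679–1706.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica 61*, 123–137.

Subbotin, V. (2007). Asymptotic and bootstrap properties of rank regressions. MPRA Paper 9030.

Zhang, J., Z. Jin, Y. Shao, and Z. Ying (2018). Statistical inference on transformation models: a self-induced smoothing approach. *Journal of Nonparametric Statistics 30*, 308–331.
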